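\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ft}{\widetilde{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sweep}{\mathrm{Sweep}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE The price of warm starts: Tight bounds for\\[4pt] data-independent replay of a Markovian buffer}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multiscale experience replay (MER) solves stochastic variational inequalities (VIs) from a buffer of $B$ Markovian samples without knowing the mixing time $\tau$. It discards its iterate about $\log_2 B$ times, and its stochastic error bound after $T$ oracle calls exceeds $1/T+\tau/B$ by a logarithmic factor. We determine the trade-off between these two features. Consider projected stochastic approximation, started from the origin at most $R$ times, with any data-independent choice of minibatches, averaging weights, and step-sizes at most $1/L$. For bounded, generalized strongly monotone VIs with $L$-Lipschitz sample operators and a fixed, sufficiently large condition number, the best factor attainable simultaneously for all $T,\tau\le B$ is $\Theta(\Lambda/\log\Lambda)$, where $\Lambda=e+(\log B)/R$. Thus a constant factor requires order $\log B$ restarts, and never restarting costs a factor of order $\log B/\log\log B$. The lower bound uses a Lipschitz operator whose iterates memorize the buffer. A strongly monotone variant, in dimension $O(T\log T)$, gives warm-started MER constant last-iterate error even on a static buffer of i.i.d.\ data. On the other hand, if the mean operator is strongly monotone and $\tau\lesssim B/\log^3B$, a different schedule attains a constant factor without restarting.
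\end{abstract}

\section{Introduction}

Variational inequalities (VIs) cover convex optimization, equilibrium computation, and the fixed point equations of reinforcement learning. For a closed convex set $X\subseteq\RR^d$ and an operator $F$, the goal is a point $x^*\in X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$. We work under \emph{generalized strong monotonicity},
\begin{align}\label{eq:gsm}
\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in X,
\end{align}
which compares each point only with the solution. It is implied by \emph{strong monotonicity},
\begin{align}\label{eq:sm}
\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\quad\text{for all }x,y\in X.
\end{align}
In the stochastic setting $F(x)=\EE_{\xi\sim\pi}\Ft(x,\xi)$, and an oracle call evaluates $\Ft$ at one point and one sample. Each sample operator $\Ft(\cdot,\xi)$ is $L$-Lipschitz but need not be monotone. We write $\kappa=L/\mu$ for the condition number. Norms are Euclidean, and $c,C$ denote positive universal constants that may change from line to line.

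\subsection{Replay from a Markovian buffer}

When the samples form a Markov chain with mixing time $\tau$, a trajectory of length $B$ is worth about $B/\tau$ independent samples in the worst case \citep{duchi,nagaraj,beznosikov}. If the trajectory is stored and we make $T$ oracle calls, the natural target for the squared error is therefore
\begin{align}\label{eq:target}
\frac1T+\frac{\tau}{B}.
\end{align}
Sample-skipping methods recover the i.i.d.\ iteration complexity when $\tau$ is known \citep{kotsalis}. Multilevel methods adapt to an unknown $\tau$, but read every sample \citep{dorfman}.

\citet{mer} proposed multiscale experience replay (MER) to approach the target~\eqref{eq:target} for all $T$ and $\tau$ at once. Its $k$-th pass runs stochastic approximation (SA) on $T=2^k$ equally spaced entries of the buffer. For fixed problem constants and $B\gtrsim\tau\log\tau$, their Theorem~1 bounds the error by a stochastic term of order $(1/T+\tau/B)\log T$, plus a transient and a bias term.

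MER re-initializes its iterate before every pass, which keeps the starting point independent of the samples about to be read. This looks like a convenience of the analysis. The discarded iterate is already accurate, and a contractive method ought to forget where it started. One might therefore hope to remove both the restarts and the logarithm. We show that either can be removed, but that the error factor must diverge if the restarts are.

\subsection{Sample reuse and overfitting}

The closest earlier results concern overfitting with i.i.d.\ data. \citet{vansover} show that a second pass of SGD can raise the excess risk to a constant on nonsmooth convex losses. They build on constructions in which the iterate encodes the training set \citep{amir,schliserman,livni}, and these in turn use spurious directions tailored to each possible training set \citep{shalev,feldman}. We borrow both ideas. \citet{kale} prove lower bounds for regularized empirical risk minimization and full-batch gradient descent when only the population loss is convex, again with nonsmooth losses. For smooth nonconvex losses, \citet{hardt} and \citet{zhang} quantify how the SGD trajectories on two neighboring datasets can drift apart.

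These results do not settle our question. A discontinuous subgradient can react at full strength to a faint trace of the data, whereas a Lipschitz operator cannot. Moreover, we must rule out every schedule, including those that wait for the contraction to erase the trace before they reuse a sample. Waiting does succeed under Ineq.~\eqref{eq:sm} unless the chain mixes very slowly (Theorem~\ref{thm:strong}). Our lower bound therefore has to exploit the difference between Ineqs.~\eqref{eq:gsm} and~\eqref{eq:sm}.

\subsection{Contributions and organization}

We study projected SA with data-independent schedules and step-sizes at most $1/L$, on bounded problems with uniformly ergodic data. Our lower bounds require $\kappa$ to exceed a universal constant, and in this summary $\kappa$ is held fixed.
\begin{enumerate}
\item With at most $R$ starts from the origin, the best uniform factor over the target~\eqref{eq:target} is $\Theta(\Lambda/\log\Lambda)$, where $\Lambda=e+(\log B)/R$ (Theorem~\ref{thm:main}). The lower bound rests on an operator for which only samples first given appreciable weight in the recent past can reduce the error (Theorem~\ref{thm:operator}).
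\item Under strong monotonicity and for $\tau\lesssim B/\log^3B$, one start suffices for a constant factor (Theorem~\ref{thm:strong}). Hence the two monotonicity conditions lead to different optimal guarantees.
\item Familiar restart-free schemes can have constant last-iterate error even under strong monotonicity, in dimension $O(T\log T)$. This holds for warm-started MER on i.i.d.\ data, and for uniform replay with step-size $\log T/(\mu T)$ once $T$ is large and at least $200B/\tau$ (Corollaries~\ref{cor:warm} and~\ref{cor:uniform}).
\end{enumerate}
Section~\ref{sec:schemes} defines the class of schemes, and Section~\ref{sec:alg} gives the algorithm that attains the optimal trade-off. Section~\ref{sec:results} states the general results and Section~\ref{sec:consequences} treats the two familiar schemes. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} lists open questions.

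\section{Replay schemes and illustrative examples}\label{sec:schemes}

Fix a static buffer $\xi_1,\dots,\xi_B$ with $B\ge8$. A \emph{replay scheme with $R$ epochs} takes finitely many steps, divided into at most $R$ consecutive epochs. Each epoch starts at $x_0=0$ and iterates
\begin{align}\label{eq:update}
x_{t+1}=\Pi_X\Big(x_t-\frac{\eta_t}{|I_t|}\sum_{i\in I_t}\Ft(x_t,\xi_i)\Big),\qquad 0\le\eta_t\le\frac1L .
\end{align}
Here $\Pi_X$ is the Euclidean projection, $I_t$ is a nonempty multiset of positions in $[B]$, and the step costs $|I_t|$ oracle calls. For each budget $T\in[B]$, the scheme reports a convex combination $\widehat x_T$ of the iterates available after $T$ calls in total. The epoch boundaries, positions, step-sizes and output weights may be random, and may depend on $(B,\mu,L,D)$, where $D$ bounds the diameter of $X$. They may not depend on the data, on $\tau$, or on any other feature of the problem.

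\paragraph{Multiscale replay.} Pass $k$ of MER reads the positions $iB/2^k$, for $i=1,\dots,2^k$, with a constant step-size $\eta^{(k)}$. When re-initialized at the origin, MER has one epoch per pass. \emph{Warm-started MER} performs the same passes within a single epoch.

\paragraph{Uniform replay.} Here there is one epoch, and each step reads an independent uniform position.

\medskip
The definition also covers sample-skipping, reverse replay, random reshuffling, full-batch iteration, cyclic step-sizes and Polyak--Ruppert averaging.

\section{Segmented replay}\label{sec:alg}

Our algorithm is built from sweeps. Starting from the current iterate, $\Sweep(i,g,T)$ reads the positions $i+g,i+2g,\dots,i+Tg$ in this order, one per step, with step-sizes
\[
\eta_t=\frac{1}{\mu(t+\kappa)},\qquad t=0,\dots,T-1.
\]
Several sweeps can safely share an epoch if each has its own segment of the buffer and the segments are visited from left to right.

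\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Segmented replay with $R$ epochs.}
Let $M\ge2$ be the least integer with $M^{MR}\ge B$. Let $B'=\lfloor B/M\rfloor$, and let $J\ge0$ be the least integer with $M^J\ge B'$. For phases $j=0,\dots,J$:
\begin{enumerate}
\item If $M$ divides $j$, begin a new epoch at the origin.
\item With $T_j=\min\{M^j,B'\}$, run $\Sweep\big((j\bmod M)B',\ \lfloor B'/T_j\rfloor,\ T_j\big)$.
\end{enumerate}
At every budget, report the endpoint of the last completed phase.}}
\medskip

The parameter $M$ balances two losses. Each sweep covers only a $1/M$ fraction of the buffer, and the output is refreshed only when the budget has grown by a factor of about $M$.

\section{Theoretical results}\label{sec:results}

\subsection{Assumptions and shorthand notation}

Fix $\mu,L,D>0$ with $\kappa\ge2$. For $\tau\in[1,B]$, let $\cP(\tau)$ be the class of problems, in any dimension, that satisfy the following conditions.

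\begin{assumption}\label{as:lip}
The set $X$ contains the origin and has diameter at most $D$. On $X$, every $\Ft(\cdot,\xi)$ is $L$-Lipschitz and has norm at most $LD$.
\end{assumption}
\begin{assumption}\label{as:mono}
The VI has a solution $x^*$, and Ineq.~\eqref{eq:gsm} holds.
\end{assumption}
\begin{assumption}\label{as:mix}
The samples form a stationary Markov chain with kernel $P$ and marginal $\pi$, and $\mathrm{TV}(P^k(\xi,\cdot),\pi)\le2e^{-k/\tau}$ for all $\xi$ and $k$.
\end{assumption}

These conditions imply Assumptions 1--5 of \citet{mer}, with mixing parameter $e^{-1/\tau}$ and remaining constants that depend only on $(\mu,L,D)$. Our lower bounds thus apply in their setting. Let $\cP_{\mathrm{sm}}(\tau)\subseteq\cP(\tau)$ be the subclass satisfying Ineq.~\eqref{eq:sm}. We define the \emph{price} of a scheme at mixing time $\tau$ by
\[
K(\tau):=\max_{T\in[B]}\ \sup_{\cP(\tau)}\ \frac{\EE\|\widehat x_T-x^*\|^2}{D^2\,(1/T+\tau/B)} .
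\]
Finally, set $\kappa_0:=2^{17}$. We have not tried to optimize this or any other constant.

\subsection{The optimal trade-off between restarts and error}

\begin{theorem}\label{thm:main}
Let $\kappa\ge\kappa_0$, $R\ge1$ and $\Lambda=e+(\log B)/R$.
\begin{enumerate}
\item[(a)] For every replay scheme with $R$ epochs and every $\tau\in[1,B]$,
\begin{align}\label{eq:lower}
\max\{K(1),K(\tau)\}\ge c\left(1+\min\left\{\frac B\tau,\ \frac{\log B}{R\log(2B/\tau)}\right\}\right).
\end{align}
\item[(b)] Algorithm 1 has at most $R$ epochs, and $K(\tau)\le C\kappa^2\Lambda/\log\Lambda$ for every $\tau\in[1,B]$.
\end{enumerate}
Consequently, with the infimum taken over replay schemes with $R$ epochs,
\[
c\,\frac{\Lambda}{\log\Lambda}\ \le\ \inf\ \sup_{1\le\tau\le B}K(\tau)\ \le\ C\kappa^2\,\frac{\Lambda}{\log\Lambda}.
\]
\end{theorem}

The proof appears in Section~\ref{sec:pf-main}.

For fixed $\kappa$, a bounded price is possible if and only if $R\gtrsim\log B$. On our problem class, the logarithm in the MER guarantee can therefore be removed, but only by a scheme that restarts as often as MER does, up to a constant. With a single epoch the optimal price has order $\log B/\log\log B$.

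The obstruction does not come from buffers that are too short for the analysis of MER. The choice $\tau=B/\log^4B$ meets the buffer condition of \citet{mer} for large $B$, and with $R=1$ it still gives a price of order at least $\log B/\log\log B$. Nor does the obstruction need many candidate mixing times: Ineq.~\eqref{eq:lower} involves only two.

\subsection{An operator on which old samples do not help}

To state the result behind the lower bound, consider one epoch on a finite sample space. Let $p_t$ be the empirical distribution of the values $(\xi_i)_{i\in I_t}$. Define the elapsed time and the discounted weights by
\[
s_t:=2\mu\sum_{j<t}\eta_j,\qquad \omega_0:=0,\qquad \omega_{t+1}:=(1-2\mu\eta_t)\,\omega_t+2\mu\eta_t\,p_t .
\]
For a threshold $\theta>0$, let
\[
U_t:=\{a:\ \omega_j(a)\ge\theta\text{ for some }j\le t\}
\]
be the set of values that have at some time carried appreciable weight.

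\begin{theorem}\label{thm:operator}
There is a universal constant $C_0$ with the following property. Let $\kappa\ge\kappa_0$ and $n\ge2$, and put $N=2^{17}n$ and $\theta=1/(64N)$. There are an operator $\Ft$ with sample space $[N]$, satisfying Assumptions~\ref{as:lip} and~\ref{as:mono} for uniform $\pi$ in dimension $e^{O(n)}$, and a unit vector $\nu$, such that every epoch satisfies $\langle x_t-x^*,\nu\rangle\ge0$ for all $t$. If the epoch reads at most $n$ distinct values, then
\[
\langle x_t-x^*,\nu\rangle\ \ge\ \frac{cD}{\sqrt{1+|U_t\setminus U_u|}}\qquad\text{whenever }s_t-s_u\ge C_0\log n .
\]
\end{theorem}

The proof appears in Section~\ref{sec:pf-operator}.

The statement is deterministic, and the operator does not depend on the schedule. It says that the effective sample size is at most of the order of the number of values that \emph{first} became significant during the last $C_0\log n$ units of time. Older values add nothing, however often they are replayed. Since the error always has the same sign along $\nu$, averaging cannot cancel it. The two-sided bound of Theorem~\ref{thm:main} uses $n=O(\log B)$, so its hard problem has dimension polynomial in $B$.

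\subsection{Strong monotonicity makes restarts unnecessary}

\begin{theorem}\label{thm:strong}
For every $\kappa\ge2$ there is a constant $C_\kappa$ such that, for every $B$, some replay scheme with one epoch satisfies
\[
\EE\|\widehat x_T-x^*\|^2\le C_\kappa D^2\Big(\frac1T+\frac\tau B\Big)
\]
for all $T\in[B]$, all $1\le\tau\le B/(C_\kappa\log^3B)$, and all problems in $\cP_{\mathrm{sm}}(\tau)$.
\end{theorem}

The proof appears in Section~\ref{sec:pf-strong}.

Between sweeps, this scheme takes a few steps on samples that it has never read. Under Ineq.~\eqref{eq:sm} these steps contract the distance between trajectories, and so they simulate a restart. For fixed $\kappa\ge\kappa_0$ and the pair of mixing times $\{1,B/\log^4B\}$, the optimal single-epoch price is thus $O(1)$ under Ineq.~\eqref{eq:sm} and $\Theta(\log B/\log\log B)$ under Ineq.~\eqref{eq:gsm}.

\section{Consequences for specific schemes}\label{sec:consequences}

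The logarithmic price above is paid by the best restart-free scheme. The familiar ones can do much worse. The next two results follow from a strongly monotone version of the construction behind Theorem~\ref{thm:operator}, and are proved in Section~\ref{sec:pf-cor}.

\subsection{Warm-started multiscale replay}

\begin{corollary}\label{cor:warm}
Let $\kappa\ge\kappa_0$, and fix step-sizes $\eta^{(k)}\in(0,1/L]$ with $\mu\eta^{(k)}2^k/\log 2^k\to1$. For all sufficiently large $k$, and with $T=2^k$, there is a problem in $\cP_{\mathrm{sm}}(1)$ with i.i.d.\ samples and dimension $O(T\log T)$ such that the following holds. For every $B$ divisible by $T$ and every realization of the buffer, warm-started MER ends its $k$-th pass at distance at least $cD$ from $x^*$.
\end{corollary}

The step-sizes of \citet{mer} have these asymptotics. With restarts, their Theorem~1 gives squared error $O(\log T/T)$ on the same problem. Re-initialization is therefore needed for their guarantee, and not only for its proof.

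\subsection{Uniform replay}

\begin{corollary}\label{cor:uniform}
Let $\kappa\ge\kappa_0$ and $\tau\in[1,B]$, and let $T$ exceed a constant depending only on $\kappa$. Run $T$ steps of uniform replay, with either
\[
\text{(i)}\ \ \eta_t=\frac{\log T}{\mu T}\ \text{ and }\ T\ge\frac{200B}{\tau},\qquad\text{or}\qquad
\text{(ii)}\ \ \eta_t=\frac1{\mu(t+\kappa)}\ \text{ and }\ T\ge\Big(\frac{100B}{\tau}\Big)^2 .
\]
There is a problem in $\cP_{\mathrm{sm}}(\tau)$ of dimension $O(T\log T)$ on which $\|x_T-x^*\|\ge cD$ with probability at least $1/2$.
\end{corollary}

By comparison, if $B/\tau\le T\le B$, then one equally spaced sweep with $T$ steps has squared error $O(\kappa^2D^2\tau/B)$ by Lemma~\ref{lem:sweep}. Taking $\tau=\sqrt B$ and $T=\lceil200\sqrt B\rceil$, uniform replay fails after reading a vanishing fraction of the buffer, while the sweep attains $O(\kappa^2D^2/\sqrt B)$.

\section{Proofs}\label{sec:proofs}

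Rescaling $x$ and $\Ft$ changes $D$ and $\mu$ while preserving $\kappa$, so each proof may choose its units. In all lower bounds we take $\mu=1/2$ and $D=6$, and we let $X$ be the centered ball of radius $3$. Then $L\ge2^{16}$ and $s_t=\sum_{j<t}\eta_j$. Our dependent data come from the stationary \emph{lazy chain} on $[N]$, which at each step redraws its state uniformly with probability $1/\tau$ and otherwise stays put. It satisfies Assumption~\ref{as:mix}, since $(1-1/\tau)^k\le e^{-k/\tau}$.

\subsection{Preliminary supporting lemmas}

The first lemma uses the standard device of comparing with a past iterate \citep{duchi,bhandari}. We include a proof because we need a version with no logarithm and with a data-dependent starting point.

\begin{lemma}\label{lem:sweep}
Consider a problem in $\cP(\tau)$, and let $x_0\in X$ be a function of $\xi_1,\dots,\xi_i$. The endpoint of $\Sweep(i,g,T)$ started at $x_0$ satisfies
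\[
\EE\|x_T-x^*\|^2\le97\kappa^2D^2\Big(\frac1T+\frac{\tau}{gT}\Big).
\]
\end{lemma}
\begin{proof}
Take $\mu=D=1$ and put $\alpha=1+\tau/g$. The function $\phi(x,\xi)=\langle F(x)-\Ft(x,\xi),x-x^*\rangle$ has mean zero under $\pi$, is bounded by $2\kappa$, and is $4\kappa$-Lipschitz in $x$. Write $\zeta_t=\xi_{i+(t+1)g}$ and $E_t=\EE\|x_t-x^*\|^2$. Nonexpansiveness of $\Pi_X$ and Ineq.~\eqref{eq:gsm} give
\[
E_{t+1}\le(1-2\eta_t)E_t+2\eta_t\,\EE\phi(x_t,\zeta_t)+\kappa^2\eta_t^2 .
\]
If a random function $G$ is determined by $\xi_1,\dots,\xi_l$, has mean zero under $\pi$, and satisfies $|G|\le b$, then Assumption~\ref{as:mix} gives $|\EE G(\xi_{l+kg})|\le4be^{-k/\alpha}$ for $k\ge1$. With $u=\lceil t/2\rceil$, apply this to each term of
\[
\phi(x_t,\zeta_t)=\phi(x_u,\zeta_t)+\sum_{j=u}^{t-1}\big[\phi(x_{j+1},\zeta_t)-\phi(x_j,\zeta_t)\big].
\]
The iterate $x_j$ is determined by $\xi_1,\dots,\xi_{i+jg}$, and $\|x_{j+1}-x_j\|\le\kappa\eta_j\le2\kappa\eta_t$ for $j\ge u$. Hence
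\[
\EE\phi(x_t,\zeta_t)\le8\kappa e^{-(t+1)/(2\alpha)}+32\kappa^2\eta_t\sum_{k\ge1}e^{-k/\alpha}
\le\frac{16\kappa\alpha}{t+1}+32\kappa^2\alpha\eta_t\le48\kappa^2\alpha\eta_t .
\]
Thus $E_{t+1}\le(1-2\eta_t)E_t+97\kappa^2\alpha\eta_t^2$. Since $E_0\le1$, $\eta_t\le1/2$ and $\eta_t(1-\eta_t)\le\eta_{t+1}$, induction gives $E_t\le97\kappa^2\alpha\eta_t$. Finally, $\eta_T\le1/T$.
\end{proof}

We next introduce the two maps from which the hard operator is built. Given $n\ge2$, set
\[
\lambda=2^{11},\qquad N=64\lambda n,\qquad \gamma=\frac1{16\lambda},\qquad \cS=\{S\subseteq[N]:|S|\le n\},
\]
and let $0<\theta\le1/(64N)$. The first map $\Phi:\RR^N\to\RR^{\cS}$ encodes the set of large entries of a vector:
\[
\Phi(z)(S)=\prod_{a\in S}\sin\varphi(z(a))\prod_{a\notin S}\cos\varphi(z(a)),\qquad
\varphi(y)=\frac\pi2\min\{1,(y/\theta-1)_+\}.
\]
This is a truncated tensor product feature map of the kind used by \citet{stoudenmire}. The second map $H:\RR^{\cS}\times[0,\infty)\to\RR^{\cS}$ keeps the coordinates indexed by the largest sets, until a norm budget $b$ is used up. With $\|w\|_{\ge k}^2=\sum_{|S|\ge k}w(S)^2$, let $H(w,0)=0$ and
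\[
H(w,b)(S)=w(S)\,\psi\big(\|w\|_{\ge|S|}/b\big),\qquad\psi(y)=\min\{1,(2-y)_+\}.
\]

\begin{lemma}\label{lem:maps}
(a) The map $\Phi$ is nonnegative and $(2/\theta)$-Lipschitz. We have $\|\Phi(z)\|\le1$, with equality if $z$ has at most $n$ nonzero entries. If $\Phi(z)(S)>0$, then
\[
\{a:z(a)\ge2\theta\}\subseteq S\subseteq\{a:z(a)>\theta\}.
\]
(b) We have $\|H(w,b)\|\le2b$ and $\|H(w,b)-H(w',b')\|\le4\|w-w'\|+4|b-b'|$.
\end{lemma}
\begin{proof}
(a) The map $(\varphi_a)_a\mapsto\bigotimes_a(\cos\varphi_a,\sin\varphi_a)$ takes values in the unit sphere. Its partial derivatives are orthonormal, so it is $1$-Lipschitz. We obtain $\Phi$ by composing it with the $(2/\theta)$-Lipschitz function $\varphi$ and deleting the coordinates with $|S|>n$. The inclusions follow from the product formula. They also show that the deleted coordinates vanish when $z$ has at most $n$ nonzero entries.

(b) Let $\psi_S=\psi(\|w\|_{\ge|S|}/b)$. The sets with $\psi_S>0$ are those of size at least $k_0$, where $k_0$ is the least $k$ with $\|w\|_{\ge k}<2b$. The restriction of $w$ to these sets has norm at most $2b$, which proves the first claim. Define $\psi'_S$ from $(w',b)$ in the same way. Then $|\psi_S-\psi_S'|\le\|w-w'\|/b$, and
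\[
\psi_Sw(S)-\psi'_Sw'(S)=\min\{\psi_S,\psi'_S\}(w-w')(S)+(\psi_S-\psi'_S)_+w(S)-(\psi'_S-\psi_S)_+w'(S).
\]
The last two terms have disjoint supports, and each has norm at most $2\|w-w'\|$. So the Lipschitz constant in $w$ is at most $1+2\sqrt2\le4$. For $0<b'<b$, the cases $y<2b'$ and $y\ge2b'$ both give $0\le\psi(y/b)-\psi(y/b')\le2(b-b')/b$. This difference vanishes wherever $\psi(y/b)$ does, so $\|H(w,b)-H(w,b')\|\le4(b-b')$. The case $b'=0$ follows from the first claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

We take Theorem~\ref{thm:operator} as given here. The final display of Theorem~\ref{thm:main} follows from part (b) and from part (a) with $\tau=B/\Lambda$, which lies in $[1,B]$ because $B\ge8$.

For part (a), fix a scheme and put $K=\max\{K(1),K(\tau)\}$. We first show that accuracy on i.i.d.\ data forces the scheme through many separate time windows. We then show that one of these windows contains few new samples.

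\subsubsection{What accuracy on i.i.d.\ data requires}

Within each epoch, define
\[
q_0=1,\qquad q_{t+1}=(1-\eta_t)^2q_t+\eta_t^2/|I_t|,\qquad Q_t=\min_{j\le t}q_j .
\]
These numbers depend only on the schedule, and
\begin{align}\label{eq:Qspeed}
Q_{t+1}\ge(1-\eta_t)^2Q_t\ge e^{-4\eta_t}Q_t .
\end{align}
For an iterate available after $T$ calls, $q_t$ is the squared norm of a probability vector with at most $T+1$ entries: one for the starting point and one for each call. Hence $Q_t\ge1/(2T)$.

Now let $x=(y,v)\in\RR^2$, let the samples be i.i.d.\ uniform signs, and set
\[
\Ft(x,\xi)=x-\big(1+\xi,\ \tfrac12|y-1|-\tfrac12\big).
\]
The mean is the identity minus a $\frac12$-Lipschitz map, so this problem lies in $\cP_{\mathrm{sm}}(1)$, with $x^*=(1,-\frac12)$. The iterates stay in $[0,2]\times[-\frac12,0]$, where the projection is inactive.

Condition on the schedule. The error $y_t-1$ is a convex combination of $-1$ and the signs read so far. Its squared coefficients sum to at least $q_t$, since merging repeated positions only increases this sum. By symmetry we may attach a random sign to the constant term without changing $\EE|y_t-1|$. Khintchine's inequality, $\EE|\sum_i a_i\xi_i|\ge\|a\|/\sqrt3$, then gives $\EE|y_t-1|\ge\sqrt{q_t}/2$. The second coordinate obeys
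\[
v_0+\tfrac12=\tfrac12,\qquad v_{t+1}+\tfrac12=(1-\eta_t)(v_t+\tfrac12)+\tfrac12\eta_t|y_t-1|,
\]
so induction yields $\EE[v_t+\frac12]\ge\sqrt{Q_t}/4$.

Let $t(T)$ be an iterate (an epoch together with an index) drawn according to the output weights of $\widehat x_T$, independently of the data. By Jensen's inequality and the definition of $K(1)$,
\[
\EE\sqrt{Q_{t(T)}}\le4\sqrt{72K/T}\le34\sqrt{K/T}.
\]
Since $Q_{t(T)}\ge1/(2T)$, we obtain $K\ge c$. Markov's inequality also gives
\begin{align}\label{eq:Qrange}
\Pr\Big\{\frac1{2T}\le Q_{t(T)}\le\frac{5000K}{T}\Big\}\ge\frac12\qquad\text{for every }T\in[B].
\end{align}
This is a property of the schedule, so it remains true on every other problem.

\subsubsection{Finding a window with few new samples}

Let $n=\lceil8B/\tau\rceil$, so that $8\le n\le9B/\tau$. Put
\[
C_1=\lceil4C_0\rceil+7,\qquad T_j=n^{C_1j},\qquad J=\Big\lfloor\frac{\log B}{C_1\log n}\Big\rfloor .
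\]
Because $K\ge c$ and $\log n\le4\log(2B/\tau)$, it suffices to prove $K\ge c\min\{n,J/R\}$. We may assume that $K\le n$ and $J\ge1$.

Run the scheme on the operator of Theorem~\ref{thm:operator}, with samples from the lazy chain. The expected number of redraws is at most $B/\tau\le n/8$. Hence the event $\mathcal E$ that the buffer holds at most $n$ distinct values has probability at least $7/8$.

Say that an iterate has \emph{level} $j\in[J]$ if $1/(2T_j)\le Q_t<1/(2T_{j-1})$. Let $m_j$ be the sum of $|U_t\setminus U_{t-1}|$ over all iterates of level $j$, in all epochs. A value enters $U_t$ at most once per epoch, so $\sum_jm_j\le Rn$ on $\mathcal E$. We can therefore fix a deterministic $j\in[J]$ with $\EE[m_j\mathbf 1_{\mathcal E}]\le Rn/J$.

Write $t=t(T_j)$. By Ineq.~\eqref{eq:Qrange} and Markov's inequality, with probability at least $\frac12-\frac18-\frac18=\frac14$ we have
\[
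\mathcal E,\qquad m_j\le\frac{8Rn}J,\qquad \frac1{2T_j}\le Q_t\le\frac{5000n}{T_j}<\frac1{2T_{j-1}} .
\]
On this event, let $u<t$ be the last index in the same epoch with $Q_u\ge1/(2T_{j-1})$. It exists because $Q_0=1$. All indices in $(u,t]$ have level $j$, so $|U_t\setminus U_u|\le m_j$. By Ineq.~\eqref{eq:Qspeed} and $10^4\le n^5$,
\[
s_t-s_u\ge\frac14\log\frac{Q_u}{Q_t}\ge\frac14\log\frac{n^{C_1}}{10^4n}\ge C_0\log n .
\]
Theorem~\ref{thm:operator} now gives $\langle x_t-x^*,\nu\rangle\ge c(1+8Rn/J)^{-1/2}$ on this event, and the inner product is nonnegative elsewhere. Therefore
\[
\frac{c}{1+8Rn/J}\le\big(\EE\langle\widehat x_{T_j}-x^*,\nu\rangle\big)^2\le\EE\|\widehat x_{T_j}-x^*\|^2\le36K\Big(\frac1{T_j}+\frac\tau B\Big)\le\frac{360K}{n}.
\]
Rearranging gives $K\ge c\min\{n,J/R\}$, which proves part (a).

\subsubsection{Analysis of Algorithm 1}

We return to the notation of Section~\ref{sec:alg}. Every $y\ge2\Lambda/\log\Lambda$ satisfies $y\ge\sqrt\Lambda$, and hence $y\log y\ge\Lambda\ge(\log B)/R$. Thus $M\le\lceil2\Lambda/\log\Lambda\rceil$. Also $M\le B$, so $B/(2M)\le B'\le M^{MR-1}$. It follows that $J\le MR-1$, and there are at most $R$ epochs.

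The starting point of each sweep depends only on earlier segments, and $\lfloor B'/T_j\rfloor T_j\ge B'/2$. By Lemma~\ref{lem:sweep}, phase $j$ ends with mean squared error at most $97\kappa^2D^2(1/T_j+4M\tau/B)$.

Let $j$ be the last phase completed within the budget $T$. It exists because $T_0=1$. If $j<J$, then $T<\sum_{i\le j+1}M^i\le2MT_j$. If $j=J$, then $T\le B\le2MT_j$. In both cases $1/T_j\le2M/T$, so the price is at most $388\kappa^2M$. This proves part (b). \qed

\subsection{Proof of Theorem~\ref{thm:operator}}\label{sec:pf-operator}

\subsubsection{The construction}

Write $x=(z,w,v)\in\RR^N\times\RR^{\cS}\times\RR$, and let $\nu$ be the unit vector along $v$. Set
\[
z^*=(1/N,\dots,1/N),\qquad x^*=(z^*,0,0),\qquad\delta(z)=\|z-z^*\|,
\]
and define $\ell:\RR^N\to\RR^N$ by $\ell(z)(a)=\min\{4z(a)_+,\ \delta(z)/(8\sqrt N)\}$. Let $\mathbf e_a$ denote a standard basis vector. For a switch $\varepsilon\in\{0,1\}$ and a sample $a\in[N]$, let $\Ft(x,a)=x-h(x,a)$, where $h$ has the three blocks
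\begin{align*}
h^z(x,a)&=\mathbf e_a+\varepsilon\,\ell(z),\\
h^w(x,a)(S)&=\tfrac{\theta}{16}\Phi(z)(S)+\lambda\mathbf 1\{a\in S\}\,H(w,\gamma)(S)+\varepsilon\lambda\,H\big(w,\gamma\delta(z)\big)(S),\\
h^v(x,a)&=\|w\|/16 .
\end{align*}
Theorem~\ref{thm:operator} uses $\varepsilon=1$, and the corollaries use $\varepsilon=0$.

The block $z$ records the values that have been read, and $\ell$ keeps this record from fading. The first term of $h^w$ places a small seed in the coordinate indexed by the recorded set. The second term amplifies that coordinate whenever a recorded value is replayed. Its mean is small because $|S|\ll N$. The third term amplifies the coordinate when the schedule concentrates on a few new values, since $\delta(z)$ is then large. The priority that $H$ gives to large sets stops outdated coordinates from using up the norm budget. Finally, $v$ turns the size of $w$ into an error of fixed sign.

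\begin{lemma}\label{lem:valid}
For uniform $\pi$, this operator satisfies Assumptions~\ref{as:lip} and~\ref{as:mono}, and $F(x^*)=0$. If $\varepsilon=0$, then $\bar h=\frac1N\sum_ah(\cdot,a)$ is $\frac14$-Lipschitz and each $h(\cdot,a)$ is $(4\lambda+1)$-Lipschitz. In every epoch,
\begin{align}\label{eq:dyn}
x_{t+1}=(1-\eta_t)x_t+\eta_t\sum_ap_t(a)h(x_t,a),
\end{align}
and the iterates lie in $X_0=\{x\ge0:\|z\|\le2,\ \|w\|\le1,\ v\le1\}$. Moreover $z_t\ge\omega_t$, with equality if $\varepsilon=0$, and $z_t$ is supported on the values read so far.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:maps}, the terms without the factor $\varepsilon$ have total Lipschitz constant at most $\frac18+4\lambda+\frac1{16}$. Averaging over $a$ replaces $\mathbf 1\{a\in S\}$ by $|S|/N\le1/(64\lambda)$, which reduces this total to $\frac14$. The terms with the factor $\varepsilon$ have total Lipschitz constant at most $4+\frac18+4\lambda+\frac14$, and each has norm at most $\delta(z)/8$. In particular $\Ft(\cdot,a)$ is $9\lambda$-Lipschitz, and $9\lambda\le L$.

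Every entry of $z^*$ is at least $2\theta$ and $[N]\notin\cS$, so $\Phi(z^*)=0$. Hence $\bar h(x^*)=x^*$, and
\[
\|\bar h(x)-x^*\|\le\tfrac14\|x-x^*\|+\tfrac14\delta(z)\le\tfrac12\|x-x^*\|.
\]
This gives $F(x^*)=0$ and Ineq.~\eqref{eq:gsm} with $\mu=\frac12$.

On $X_0$ we have $\delta(z)\le3$. So $h\ge0$, $\|h^z\|\le1+\frac38$, $\|h^w\|\le\frac\theta{16}+\frac18+\frac38$ and $h^v\le\frac1{16}$. Thus $h(\cdot,a)$ maps the convex set $X_0\subseteq X$ into itself, which proves Eq.~\eqref{eq:dyn}. It also gives $\|\Ft(0,a)\|\le3$, so that $\|\Ft\|\le3+3L\le LD$ on $X$. The claims about $z_t$ follow by induction, since $\ell\ge0$ and $\ell(z)(a)=0$ whenever $z(a)=0$.
\end{proof}

The next proposition describes the amplification. We use it now and prove it in Section~\ref{sec:pf-prop}.

\begin{proposition}\label{prop:amp}
Consider an epoch that reads at most $n$ distinct values. Let $u<t$, $A\subseteq[N]$, $0\le k\le n$ and $0<\rho\le\gamma$, and put $f_j=\sum_{a\notin A}\omega_j(a)$. Suppose that:
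\begin{enumerate}
\item[(i)] for $j\le t$, every $S$ with $|S|\ge k$ and $\Phi(z_j)(S)>0$ contains $A$;
\item[(ii)] $\Phi(z_u)$ is supported on sets of size at least $k$;
\item[(iii)] for $u\le j<t$, either $f_j<3/4$, or else $\varepsilon=1$ and $\gamma\delta(z_j)\ge\rho$;
\item[(iv)] $s_t-s_u\ge10+\frac1{50}\log(1/\theta)$.
\end{enumerate}
Then $v_t\ge c\rho$.
\end{proposition}

\subsubsection{Verifying the conditions of Proposition~\ref{prop:amp}}

Take $\varepsilon=1$ and $\theta=1/(64N)$. The dimension is at most $N+2^N+1=e^{O(n)}$, and $\langle x_t-x^*,\nu\rangle=v_t\ge0$ by Lemma~\ref{lem:valid}. Now suppose that at most $n$ values are read and that $s_t-s_u\ge C_0\log n$. We choose $C_0$ so that $C_0\log n\ge14+\frac1{50}\log(64N)$ for all $n\ge2$.

We first show that the record is permanent. Since $z_j$ has at least $N-n$ zero entries,
\[
\delta(z_j)\ge\frac{\sqrt{N-n}}N\ge\frac1{2\sqrt N}.
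\]
Let $A_j=\{a:z_j(a)\ge\theta\}$. For $a\in A_j$ we have $\ell(z_j)(a)\ge\min\{4\theta,1/(16N)\}=4\theta$, and so $z_{j+1}(a)\ge(1-\eta_j)z_j(a)+4\theta\eta_j$. Hence the sets $A_j$ increase with $j$, and $U_j\subseteq A_j$. The same recursion gives $z_j(a)\ge4\theta-3\theta e^{-(s_j-s_i)}$ for $a\in A_i$ and $j\ge i$, which is at least $2\theta$ once $s_j\ge s_i+1$. By Lemma~\ref{lem:maps}(a),
\begin{align}\label{eq:sandwich}
\Phi(z_j)(S)>0\quad\Longrightarrow\quad S\subseteq A_j,\ \text{ and }\ S\supseteq A_i\text{ whenever }s_j\ge s_i+1 .
\end{align}

Let $u_1$ be the first index with $s_{u_1}\ge s_u+1$, and let $u_2$ be the first with $s_{u_2}\ge s_{u_1}+1$. Put $m=|U_t\setminus U_u|$. We apply the proposition with $u_2$ in place of $u$, and with
\[
A=U_u,\qquad k=|A_{u_1}|,\qquad\rho=\frac{\gamma}{2\sqrt{1+m}} .
\]

For (i), suppose that $\Phi(z_j)(S)>0$ and $|S|\ge k$, and use~\eqref{eq:sandwich}. If $j\ge u_1$, then $S\supseteq A_u\supseteq A$. If $j<u_1$, then $S\subseteq A_{u_1}$, so the size constraint forces $S=A_{u_1}\supseteq A$. Condition (ii) holds because every set in the support of $\Phi(z_{u_2})$ contains $A_{u_1}$.

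For (iii), suppose that $f_j\ge3/4$. The values outside $U_t$ have total weight at most $n\theta\le1/8$ under $\omega_j$. Hence $m\ge1$, and the Cauchy--Schwarz inequality gives
\[
\sqrt m\,\delta(z_j)\ge\sum_{a\in U_t\setminus U_u}\Big(z_j(a)-\frac1N\Big)\ge\frac34-\frac18-\frac nN\ge\frac12 .
\]
Thus $\gamma\delta(z_j)\ge\rho$. Condition (iv) follows from $s_{u_2}\le s_u+4$ and the choice of $C_0$. We conclude that $v_t\ge c/\sqrt{1+m}$. \qed

\subsection{Proof of Proposition~\ref{prop:amp}}\label{sec:pf-prop}

Let $r_j=\|w_j\|_{\ge k}$. Every term in Eq.~\eqref{eq:dyn} is nonnegative, so $r_{j+1}\ge(1-\eta_j)r_j\ge r_j/2$. A coordinate of $w$ can leave zero only through the term involving $\Phi$. Condition (i) therefore implies that, for $j\le t$,
\begin{align}\label{eq:contains}
w_j(S)>0\ \text{ and }\ |S|\ge k\quad\Longrightarrow\quad S\supseteq A .
\end{align}

\subsubsection{Seeding}

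Let $u'$ be the first index with $s_{u'}\ge s_u+\theta/16$, and note that $s_{u'}\le s_u+1$. Lemma~\ref{lem:valid} gives $\|z_{j+1}-z_j\|\le4\eta_j$. For $u\le j<u'$, the unit vectors $\Phi(z_j)$ and $\Phi(z_u)$ are thus within distance $\frac2\theta\cdot4\cdot\frac\theta{16}=\frac12$, so their inner product is at least $\frac12$. Consequently
\[
\langle w_{j+1},\Phi(z_u)\rangle\ge(1-\eta_j)\langle w_j,\Phi(z_u)\rangle+\eta_j\frac\theta{32}.
\]
Iterating this and using condition (ii), we obtain
\begin{align}\label{eq:seed}
r_{u'}\ge\langle w_{u'},\Phi(z_u)\rangle\ge\frac\theta{32}\big(1-e^{-\theta/16}\big)\ge2^{-10}\theta^2 .
\end{align}

\subsubsection{Growth below the level $\rho$}

Define $g_j=p_j(A)$ if $f_j<3/4$, and $g_j=1$ otherwise. Suppose that $u'\le j<t$ and $r_j\le\rho$. On sets of size at least $k$, the vector $H(w_j,\gamma)$ agrees with $w_j$. If $f_j\ge3/4$, then by (iii) so does $H(w_j,\gamma\delta(z_j))$, and $\varepsilon=1$. Together with~\eqref{eq:contains}, this shows that each coordinate with $|S|\ge k$ is multiplied by at least $1-\eta_j+\lambda\eta_jg_j$. Since $\lambda\eta_j\le1$,
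\begin{align}\label{eq:logr}
\log\frac{r_{j+1}}{r_j}\ge\log(1-\eta_j)+\log(1+\lambda\eta_jg_j)\ge-2\eta_j+\frac\lambda2\eta_jg_j .
\end{align}
In both cases of the definition of $g_j$, we also have
\begin{align}\label{eq:f}
f_{j+1}-f_j=\eta_j\big(1-p_j(A)-f_j\big)\ge\eta_j\big(\tfrac14-2g_j\big).
\end{align}

Now let $u'\le i\le i'\le t$, and suppose that $r_j\le\rho$ for all $i\le j<i'$. Put $\Delta=s_{i'}-s_i$ and $G=\sum_{i\le j<i'}\eta_jg_j$. Because $0\le f_j\le1$, summing Ineq.~\eqref{eq:f} gives $\Delta\le4+8G$. Summing Ineq.~\eqref{eq:logr} then gives
\begin{align}\label{eq:growth}
\log\frac{r_{i'}}{r_i}\ge-2\Delta+\frac\lambda2G\ge-8+1008\,G\ge-8+100(\Delta-4)_+ .
\end{align}

\subsubsection{Combining the bounds}

Fix $j\le t$ with $s_j\ge s_t-2$. By (iv), $s_j-s_{u'}-4\ge3+\frac1{50}\log(1/\theta)$. If $r_i\le\rho$ held for all $i\in[u',j)$, then Ineqs.~\eqref{eq:seed} and~\eqref{eq:growth} would give
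\[
\log r_j\ge\log(2^{-10}\theta^2)-8+300+2\log(1/\theta)>0,
\]
contradicting $\|w_j\|\le1$. So there is a last $i\in[u',j)$ with $r_i>\rho$. Then $r_{i+1}\ge\rho/2$, and Ineq.~\eqref{eq:growth} applied from $i+1$ to $j$ gives $r_j\ge e^{-8}\rho/2$.

The steps $j<t$ with $s_j\ge s_t-2$ have total length at least $1$. Since $v_{j+1}\ge(1-\eta_j)v_j+\eta_jr_j/16$, we conclude that $v_t\ge(1-e^{-1})e^{-8}\rho/32$. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}\label{sec:pf-strong}

Let $B'=\lfloor B/2\rfloor$. For $j=0,\dots,\lfloor\log_2B'\rfloor$, put $m_j=\lceil3\kappa^3(j+1)\rceil$. Let $m=\sum_jm_j=O(\kappa^3\log^2B)$ and $g=\lfloor B'/(m+1)\rfloor$. We may assume that the stated range of $\tau$ is nonempty. If $C_\kappa$ is large enough, then $g\ge3\tau\log B$ throughout this range.

Reserve the positions $g,2g,\dots,mg$. Phase $j$ first takes $m_j$ steps of size $\mu/L^2$ on reserved positions that have not yet been read. It then runs $\Sweep(B',\lfloor B'/2^j\rfloor,2^j)$. The scheme reports the endpoint of the last completed phase, or the origin if there is none.

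Let $x$ be the endpoint of phase $j$, and let $y$ be the endpoint that this phase would have reached from the origin. The sweep producing $y$ starts from a function of $\xi_1,\dots,\xi_{B'}$, so Lemma~\ref{lem:sweep} gives
\[
\EE\|y-x^*\|^2\le97\kappa^2D^2\big(2^{-j}+2\tau/B'\big).
\]

To compare $x$ with $y$, consider the $m+1$ variables $\xi_g,\dots,\xi_{mg}$ and $(\xi_i)_{i>B'}$. Applying Assumption~\ref{as:mix} across each of the $m$ gaps shows that their joint law is within total variation $2me^{-g/\tau}\le1/B$ of the product of their marginals. Under the product law, each reserved sample is independent of both trajectories when it is read. By Ineq.~\eqref{eq:sm}, such a step multiplies their mean squared distance by at most $1-2\eta\mu+\eta^2L^2=1-\kappa^{-2}$. The sweep multiplies their distance by at most
\[
\prod_{t<2^j}\Big(1+\frac{\kappa}{t+\kappa}\Big)\le\Big(1+\frac{2^j}{\kappa-1}\Big)^\kappa\le2^{\kappa(j+1)} .
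\]
Since $\|x-y\|\le D$ always, under the true law we have
\[
\EE\|x-y\|^2\le D^2e^{-3\kappa(j+1)}4^{\kappa(j+1)}+D^2/B\le D^2(2^{-j}+1/B).
\]
Thus $\EE\|x-x^*\|^2\le C\kappa^2D^2(2^{-j}+\tau/B)$.

The phases up to $j+1$ cost $O(\kappa^32^j)$ calls, and the final phase has $2^j\ge B/6$. So the last phase completed within a budget $T\le B$ satisfies $2^{-j}\le C\kappa^3/T$. If no phase is completed, then $T\le C\kappa^3$ and the squared error is at most $D^2$. Enlarging $C_\kappa$ completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:warm} and~\ref{cor:uniform}}\label{sec:pf-cor}

Both schemes take at most $2T$ single-sample steps and read at most $T$ distinct values. Use the construction with $\varepsilon=0$, $n=T$ and $\theta=T^{-14}$, which is at most $1/(64N)$ for large $T$. Let $V_j$ be the set of values read before step $j$, and let $t$ be the final index. Suppose that some index $u$ satisfies the following:
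\begin{enumerate}
\item[(A)] $\omega_j(a)\ge2\theta$ for all $j\le t$ and $a\in V_j$;
\item[(B)] $f_j:=\sum_{a\notin V_u}\omega_j(a)<3/4$ for $u\le j<t$;
\item[(C)] $s_t-s_u\ge\frac12\log T$.
\end{enumerate}
Since $z_j=\omega_j$, condition (A) makes $\Phi(z_j)$ the basis vector indexed by $V_j$. The sets $V_j$ are nested, so conditions (i) and (ii) of Proposition~\ref{prop:amp} hold with $A=V_u$ and size threshold $|V_u|$. Conditions (B) and (C) give (iii) and (iv) for large $T$. Taking $\rho=\gamma$ yields $\|x_t-x^*\|\ge c$. It remains to verify (A)--(C) and to reduce the dimension.

\subsubsection{Warm-started MER}

Take i.i.d.\ uniform samples, and let $u$ be the start of pass $k$. For large $k$, every pass $i\le k$ satisfies $\eta^{(i)}\ge1/T$ and $2^i\eta^{(i)}\le3\log T$, and pass $k$ has length at least $\log T$. This gives (C).

The grids of positions are nested, so every value in $V_j$ was read in the current pass or the previous one. Using $1-\eta\ge e^{-2\eta}$, its weight is at least $T^{-1}e^{-12\log T}\ge2\theta$. This is (A).

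Every second step of pass $k$ reads a position from pass $k-1$, and $f_u=0$. With $\eta=\eta^{(k)}$, we get $f_j\le\eta\sum_{l\ge0}(1-\eta)^{2l}=1/(2-\eta)<3/4$. This is (B).

\subsubsection{Uniform replay}

Use the lazy chain. Let $u=\lceil T/2\rceil$ in case (i) and $u=\lceil\sqrt T\rceil$ in case (ii), so that $u\ge100B/\tau$. In both cases, for large $T$,
\[
\frac1T\le\eta_j\le\frac1L\ \text{ for }j<T,\qquad \eta_j\le\frac2{\sqrt T}\ \text{ for }j\ge u,\qquad s_T\le3\log T,\qquad s_T-s_u\ge\frac12\log T .
\]
So (C) holds, and (A) holds because every nonzero weight is at least $T^{-7}$.

Let $p$ be the fraction of buffer positions whose value lies outside $V_u$. Each position belongs to an interval of $l=\lceil\tau/16\rceil$ positions. The chain changes value on this interval with probability at most $(l-1)/\tau\le1/16$. The first $u$ draws miss the interval with probability at most $e^{-ul/B}\le e^{-6}$. Hence $\EE p\le1/8$, and $p\le1/2$ with probability at least $3/4$.

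Condition on the buffer and the first $u$ draws, and suppose that $p\le1/2$. Then $f_j$ is a weighted sum of independent Bernoulli$(p)$ variables. The weights sum to at most $1$, and each is at most $2/\sqrt T$. Hoeffding's inequality gives $\Pr\{f_j\ge3/4\}\le e^{-\sqrt T/16}$. By a union bound, (B) holds with overall probability at least $\frac34-Te^{-\sqrt T/16}\ge\frac12$.

\subsubsection{Reducing the dimension}

We use two classical facts. For any finite set $Z$ in Euclidean space, there is a linear map $W$ into dimension $O(\log|Z|)$ with $\frac12\|y-y'\|\le\|Wy-Wy'\|\le\|y-y'\|$ for all $y,y'\in Z$ \citep{jl}. Also, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant \citep{kirszbraun}.

Let $Y$ consist of $x^*$ and all iterates that the given step-sizes produce on any sequence of sample values. Then $0\in Y$ and $\log|Y|=O(T\log N)=O(T\log T)$. Choose $W$ for the union of $Y$, $\bar h(Y)$, and the sets $(h(\cdot,a)-\bar h)(Y)$ for $a\in[N]$. For $y\in Y$, define
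\[
\bar h'(Wy)=W\bar h(y),\qquad G_a(Wy)=W\big(h(y,a)-\bar h(y)\big).
\]
By Lemma~\ref{lem:valid}, these maps have Lipschitz constants at most $\frac12$ and $8\lambda+3$. Extend them to the whole space and set
\[
\Ft'(x,a)=x-\bar h'(x)-G_a(x)+\frac1N\sum_{a'}G_{a'}(x).
\]
This operator has Lipschitz constant at most $16\lambda+8\le L$. Its norm is at most $9$ at the origin, and hence at most $6L$ on the ball of radius $3$. Its mean $x-\bar h'(x)$ is $\frac12$-strongly monotone and vanishes at $Wx^*$.

The average of the maps $G_{a'}$ vanishes on $WY$, so $\Ft'(Wy,a)=W\Ft(y,a)$ for $y\in Y$. Also $\|Wy\|\le\|y\|\le3$. The iterates on the new problem are therefore $Wx_j$, and $\|Wx_t-Wx^*\|\ge\frac12\|x_t-x^*\|$. This proves both corollaries. \qed

\section{Discussion}\label{sec:discussion}

For a fixed, sufficiently large condition number, we determined the optimal trade-off between restarts and error for data-independent replay under generalized strong monotonicity. Within this class of methods, the re-initialization in MER serves a statistical purpose. It removes information about the buffer that the iterate could otherwise retain indefinitely, and order $\log B$ re-initializations are needed to reach the rate $1/T+\tau/B$ uniformly.

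Several questions remain. First, Theorem~\ref{thm:main} does not cover momentum, operator extrapolation, step-sizes above $1/L$, restarts at other points, or schedules that inspect the data. Theorem~\ref{thm:operator} holds for every sequence of samples, so it does apply to data-dependent rules such as prioritized replay, but the counting argument of Section~\ref{sec:pf-main} does not. Second, our upper and lower bounds differ by a factor of order $\kappa^2$, and Theorem~\ref{thm:strong} leaves open the range $\tau\gg B/\log^3B$. Finally, our hard sample operators are nonlinear and nonmonotone. The lower bounds therefore say nothing about monotone generalized linear models or linear temporal difference learning, the two applications in \citet{mer}. It would be interesting to know whether warm starts are free there.

\small
\begin{thebibliography}{99}

\bibitem[Amir et~al.(2021)]{amir}
I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.

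\bibitem[Beznosikov et~al.(2023)]{beznosikov}
A.~Beznosikov, S.~Samsonov, M.~Sheshukova, A.~Gasnikov, A.~Naumov, and E.~Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. In \emph{NeurIPS}, 2023.

\bibitem[Bhandari et~al.(2018)]{bhandari}
J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. In \emph{COLT}, 2018.

\bibitem[Dorfman and Levy(2022)]{dorfman}
R.~Dorfman and K.~Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. In \emph{ICML}, 2022.

\bibitem[Duchi et~al.(2012)]{duchi}
J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan. Ergodic mirror descent. \emph{SIAM Journal on Optimization}, 22(4), 2012.

\bibitem[Feldman(2016)]{feldman}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

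\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Johnson and Lindenstrauss(1984)]{jl}
W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26, 1984.

\bibitem[Kale et~al.(2021)]{kale}
S.~Kale, A.~Sekhari, and K.~Sridharan. SGD: The role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074, 2021.

\bibitem[Kirszbraun(1934)]{kirszbraun}
M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22, 1934.

\bibitem[Kotsalis et~al.(2022)]{kotsalis}
G.~Kotsalis, G.~Lan, and T.~Li. Simple and optimal methods for stochastic variational inequalities, II: Markovian noise and policy evaluation in reinforcement learning. \emph{SIAM Journal on Optimization}, 32(2), 2022.

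\bibitem[Livni(2024)]{livni}
R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. In \emph{NeurIPS}, 2024.

\bibitem[Nagaraj et~al.(2020)]{nagaraj}
D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain, and P.~Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. In \emph{NeurIPS}, 2020.

\bibitem[Nakul et~al.(2026)]{mer}
M.~Nakul, T.~Li, and A.~Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.

\bibitem[Schliserman et~al.(2024)]{schliserman}
M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.

\bibitem[Shalev-Shwartz et~al.(2009)]{shalev}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.

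\bibitem[Stoudenmire and Schwab(2016)]{stoudenmire}
E.~M. Stoudenmire and D.~J. Schwab. Supervised learning with tensor networks. In \emph{NeurIPS}, 2016.

\bibitem[Vansover-Hager et~al.(2025)]{vansover}
S.~Vansover-Hager, T.~Koren, and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

\bibitem[Zhang et~al.(2021)]{zhang}
Y.~Zhang, W.~Zhang, S.~Bald, V.~Pingali, C.~Chen, and M.~Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

\end{thebibliography}

\end{document}
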